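# Dominance Is Complete for Transporting Rewards in Structural Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent entering a new environment often holds summaries of earlier trials, such as a range of rewards, the sign of an effect, or an agreement between two sites. Park and Lee (2025) transport reward bounds by *dominance*: the reward of one action is an average of the rewards of others. We prove that this averaging argument, once applied to nested counterfactual values, yields everything that can be inferred. Take any selection diagram with latent confounders and unspecified domains, and any finite set of universally quantified convex constraints on mean rewards. The attainable target rewards are then exactly a projection of one finite convex program, which is linear when the constraints are. This gives sharp bounds and a complete calculus for causal inequalities. The result extends to logged data on finite-valued treatments confounded with the reward. We also characterize all dominance relations graphically, show that linear inference is 2-EXPTIME-complete, and reduce the causal bandit to a convex structured bandit with exactly the same minimax regret.

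## 1 Introduction

In a structural causal bandit, the arms are interventions on a causal system. The causal diagram shows that some arms need never be explored (Lee and Bareinboim, 2018, 2019). Data from related environments can exclude more, provided that the differences between environments are accounted for (Zhang and Bareinboim, 2017; Bellot et al., 2023).

Park and Lee (2025) bound each target reward using source data. They then tighten these bounds by dominance relations between action spaces, including spaces that the agent cannot play. They leave tightness open, and they do not ask whether other relations exist.

**Example (cardiovascular treatment).** Their introductory diagram has edges $X_1\to W\to Y\leftarrow X_2$ and $W\leftrightarrow X_2$. Here $X_1,X_2$ are drugs and $W$ is blood pressure. The mechanisms of $W$ and $X_2$ differ between source and target. Suppose a source study finds that, *at every blood pressure*, the second drug raises the mean reward by between $0.1$ and $0.2$.

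The sharp target intervals are $[0,0.9]$ for $do(x_1,0)$ and $[0.1,1]$ for $do(x_1,1)$, so comparing intervals excludes nothing. However, the finding can be averaged over the blood pressure that $do(x_1)$ produces in the target. This shows that $do(x_1,0)$ is never optimal.

Are there valid inferences that no combination of such averages produces? For identification from fully recorded experiments, complete methods are known (Lee et al., 2020; Kivva et al., 2022). For inequalities, the general methods fix finite domains and solve a nonconvex polynomial program (Zhang et al., 2022; Duarte et al., 2024). They do not cover a premise about all values of a variable whose domain is unspecified.

**Contributions.**

1. We prove that averaging is complete. One finite convex program describes exactly the rewards compatible with the diagram and the prior knowledge (Thm. 2). If the premises have any tolerance, finite and strictly positive models suffice (Thm. 3).
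2. We give a necessary and sufficient graphical condition for dominance across environments. Best rewards obey no other constraint (Thm. 1).
3. We determine the complexity of linear inference (Thm. 4).
4. We show that the program captures the online problem exactly, at every horizon (Thm. 5).

## 2 Preliminaries

**Models.** Fix an acyclic causal diagram $\mathcal G$ on $\mathbf V$, with a reward $Y\in[0,1]$ that has no children. The finitely many exogenous variables $\mathbf U$ are independent and uniform on $[0,1]$. Each $V$ reads a given subset $\mathbf U_V$. A bidirected edge means that two variables read a common exogenous variable.

The environments are a target $\pi^*$ and sources $\pi^1,\dots,\pi^n$. Each $V$ has a known *version* $\lambda_V(i)$ in environment $i$. A *model* consists of standard Borel domains $\Omega_V$ and a measurable mechanism $f_V^\lambda(\mathbf{pa}_V,\mathbf u_V)$ for each version $\lambda$. It defines one structural causal model per environment, with interventional distributions $P^i_{\mathbf z}$.

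A selection diagram with discrepancies $\Delta^i$ is the case where $\lambda_V(i)=i$ for $V\in\Delta^i$, and $\lambda_V(i)=*$ otherwise. A shift in an exogenous distribution can be moved into the mechanisms that read it, since these all lie in $\Delta^i$.

**Open and recorded variables.** The variables other than $Y$ are of two kinds.

- An *open* variable has an unspecified domain. It comes with finitely many *names*, such as doses, which a model interprets as values. Different names may denote the same value. Each open variable, and $Y$, has a private exogenous variable.
- The *recorded* variables $\mathbf F$ have known finite domains, whose elements are their names. Their parents lie in $\mathbf F$. They read a single exogenous variable $U_0$, which $Y$ also reads and which open variables may read.

Thus confounding among $\mathbf F$ and $Y$ is unrestricted. We allow $\mathbf F=\emptyset$, in which case $U_0$ is a dummy input of $Y$ and **the diagram is arbitrary**.

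A model is *finite and positive* if all domains are finite and each $P^i_{\mathbf z}$ gives positive probability to every configuration of $\mathbf V\setminus\mathbf Z$. Related work is discussed in App. A, and the proofs are in Apps. B–F.

## 3 Structural Causal Bandits with Reward Statements

A *template* $\mathbf z$ for $\mathbf Z\subseteq\mathbf V\setminus\{Y\}$ gives each $V\in\mathbf Z$ either a name or, if $V$ is open, a *symbol* ranging over $\Omega_V$. For a pair $h=(h_0,h_1)$ of real functions on $\Omega_{\mathbf F}$, put
$$\mu^i(\mathbf z;h)=\mathbb E_{P^i_{\mathbf z}}\big[h_0(\mathbf F)+h_1(\mathbf F)\,Y\big].$$
We write $\mu^i(\mathbf z)$ for the mean reward, and $\mathbf z[\mathbf s]$ for the intervention in which the symbols take the values $\mathbf s$.

**Definition 1 (Statement).** A *statement* has the form
$$\text{for all }\mathbf s:\qquad\big(\mu^{i_j}(\mathbf z_j[\mathbf s];h^j)\big)_{j=1}^d\in C,$$
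where $C\subseteq\mathbb R^d$ is closed and convex. Templates may share symbols, and a variable may have several symbols. The statement is *linear* if $C$ is given by finitely many rational linear inequalities.

Examples include:

- reward bounds, $\ell\le\mu^i(s)\le u$;
- optimality of a named arm, $\mu^i(s)\le\mu^i(x)$;
- bounded interaction, $|\mu^i(s,w)-\mu^i(s',w)-\mu^i(s,w')+\mu^i(s',w')|\le\varepsilon$;
- invariance of effects, $\mu^*(s)-\mu^*(s')=\mu^1(s)-\mu^1(s')$;
- a convex confidence region for the logged distribution of $\mathbf F$ and a binary reward.

Prior knowledge is a finite set $\Gamma$ of statements. It is *consistent* if some model satisfies it. It *entails* a statement if every such model satisfies that statement.

**Definition 2 (Bandit with prior $\Gamma$).** The agent has a finite set $\mathcal A$ of named target arms and faces an unknown model of $\Gamma$. It knows the domains and observes all of $\mathbf V$ after each pull. Its regret is $R_T=T\max_{\mathbf x\in\mathcal A}\mu^*(\mathbf x)-\mathbb E\sum_{t\le T}\mu^*(\mathbf x_t)$.

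### 3.1 All Dominance Relationships among Action Spaces

Let $\mathbf F=\emptyset$ in this subsection. An *action space* $a=(i,\mathbf z)$ is an environment together with a template. Its best reward is $v(a)=\sup_{\mathbf s}\mu^i(\mathbf z[\mathbf s])$. Put $\mathbf Y_a^+=\mathtt{An}(Y)_{\mathcal G\setminus\mathbf Z}$.

**Definition 3 (Graphical dominance).** Write $a\preceq b$ if:

1. $\mathbf Y_b^+\subseteq\mathbf Y_a^+$, and each variable of $\mathbf Y_b^+$ has the same version in the two environments;
2. no directed edge leads from $\mathbf Y_b^+$ to $\mathbf Y_a^+\setminus\mathbf Y_b^+$, and no bidirected edge joins these sets;
3. every parent of $\mathbf Y_b^+$ that $b$ sets to a name is set to the same name by $a$.

We call $a$ and $b$ *equivalent* if $a\preceq b$ and $b\preceq a$.

**Theorem 1 (Dominance relationships).** The inequality $v(a)\le v(b)$ holds in every model if and only if $a\preceq b$.

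Moreover, let $\mathcal S$ be a finite family of action spaces. A function $w:\mathcal S\to[0,1]$ equals $v$ in some model if and only if $a\preceq b$ implies $w(a)\le w(b)$. Every such $w$ is a limit of best rewards of finite positive models.

In particular, a member of $\mathcal S$ can be strictly better than all inequivalent members exactly when it is maximal under $\preceq$. Lee and Bareinboim (2018, 2019) characterize these members when $\mathcal S$ consists of all subsets of the manipulable variables. Thm. 1 covers every family, including families defined by budgets or forbidden combinations.

## 4 Transporting Statements from Source Environments

A statement that holds for all values also holds on average over random values, provided that they are independent of the unit being treated. We now describe the random values that are needed.

**Definition 4 (Terms and patterns).** Every name of $V$ is a *$V$-term*. If $V$ is open or $V=Y$, so is every formal expression
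$$V^\lambda\big[(t_P)_{P\in\mathtt{Pa}(V)};\,(k_U)_{U\in\mathbf U_V}\big],$$
where $\lambda$ is a version, each $t_P$ is a $P$-term, and each $k_U\in[0,1]$ is a *$U$-token*. The reward has no names.

Two tuples of terms have the same *pattern* if they differ by a one-to-one renaming of tokens, done separately for each $U$.

Positions in a $V$-term correspond to directed paths into $V$. Hence, for a fixed list of variables, there are finitely many patterns.

To evaluate terms in a model, draw an independent uniform $\xi_{U,k}$ for each $U$-token $k$ that occurs. Then apply the indicated mechanisms recursively. Call the result $\mathrm{val}(\mathbf t)$. Its distribution depends only on the pattern of $\mathbf t$. A term is thus a nested counterfactual that may mix environments and independent copies of the noise.

A *response type* $r$ assigns a function $\Omega_{\mathtt{Pa}(V)}\to\Omega_V$ to each version of each $V\in\mathbf F$. In a model, $U_0$ determines a type $R(U_0)$. If $\mathbf F=\emptyset$, there is one type, which we omit from the notation.

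The *profile* of a model is the finite vector $(p,m)$ given by
$$p_r=\Pr\{R(U_0)=r\},\qquad m(r,\tau)=\mathbb E\big[\mathbb I\{R(\xi_0)=r\}\,\mathrm{val}(t)\big].$$
Here $t$ is a $Y$-term with pattern $\tau$, and $\xi_0$ is the draw for the $U_0$-token at its root.

**Substitution.** Take an environment $i$, a template $\mathbf z$, a type $r$, and terms $\mathbf t$ for the symbols. Let $\mathbf f_r$ be the value of $\mathbf F$ that $r$ produces under $do(\mathbf z)$ in $\pi^i$. It does not depend on the symbols, because $\mathbf F$ contains its own parents.

For each $U$, choose a *fresh* token $k_U$, meaning one that does not occur in $\mathbf t$. In topological order, define $t_V$ to be:

- the name $\mathbf f_r[V]$, if $V\in\mathbf F$;
- the name or substituted term assigned to $V$, if $V\in\mathbf Z\setminus\mathbf F$;
- $V^{\lambda_V(i)}[(t_P);(k_U)]$, otherwise.

Let $\tau_r$ be the pattern of $t_Y$. Define the following linear function of the profile:
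$$L(i,\mathbf z,h,\mathbf t)=\sum_r\big\{h_0(\mathbf f_r)\,p_r+h_1(\mathbf f_r)\,m(r,\tau_r)\big\}.$$
It depends on $\mathbf t$ only through its pattern.

**Lemma 1 (Averaging).** In every model, $\mathbb E\,\mu^i(\mathbf z[\mathrm{val}(\mathbf t)];h)=L(i,\mathbf z,h,\mathbf t)$.

In particular, the reward of a named arm is a linear function of the profile.

### 4.1 Sharp Bounds on Non-transportable Actions

**Definition 5 (Dominance program).** The *instance* of a statement at $\mathbf t$ is the constraint
$$\big(L(i_j,\mathbf z_j,h^j,\mathbf t)\big)_{j=1}^d\in C.$$
Let $\mathcal P(\Gamma)$ be the set of $(p,m)$ such that $p$ is a probability vector, $0\le m(r,\tau)\le p_r$, and all instances of the statements in $\Gamma$ hold.

There are finitely many instances. The set $\mathcal P(\Gamma)$ is compact and convex, and it is a rational polytope when $\Gamma$ is linear. Our main result is that it loses nothing.

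**Theorem 2 (Completeness).** The profiles of the models of $\Gamma$ are exactly the points of $\mathcal P(\Gamma)$.

**Corollary 1 (Sharp bounds and a complete calculus).** Let $\Gamma$ be consistent.

1. The attainable reward vectors of the named arms form the linear image of $\mathcal P(\Gamma)$. The resulting bounds on any reward or contrast are attained.
2. Suppose $\Gamma$ is linear. Take a linear inequality between means and replace its symbols by new names. It is entailed by $\Gamma$ if and only if it is a nonnegative combination of the inequalities in Def. 5 and $0\le1$.

*Proof.* Part 1 follows from Thm. 2 and Lem. 1. For part 2, a name that does not occur in $\Gamma$ can denote any value, so the replacement does not affect entailment. Apply Thm. 2 and Farkas' lemma. ∎

For interval knowledge, the program has a closed form that can be evaluated in polynomial time.

**Corollary 2 (Sharp dominance bounds).** Let $\mathbf F=\emptyset$. Suppose $\Gamma$ is consistent and says that all rewards in $a$ lie in $[\ell_a,u_a]\subseteq[0,1]$, for each $a\in\mathcal S$. The sharp interval for a named arm $\mathbf x$ is
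$$\Big[\max_{a\in\mathcal S:\,\mathbf x\preceq a}\ell_a,\ \ \min_{a\in\mathcal S:\,\mathbf x\preceq a}u_a\Big],$$
or $[0,1]$ if no $a$ dominates $\mathbf x$. For pairwise inequivalent arms, all combinations of values in these intervals are attained.

The model constructed for Thm. 2 has continuous variables. The next result shows that they matter only on the boundary of the program. Call $(p,m)\in\mathcal P(\Gamma)$ *regular* if $0<m(r,\tau)<p_r$ for all $r,\tau$, and every instance lies in the relative interior of its set $C$.

**Theorem 3 (Finite positive models).** Every regular point is the profile of a finite positive model of $\Gamma$. If a regular point exists, regular points are dense in $\mathcal P(\Gamma)$. One exists whenever a consistent $\Gamma$ is relaxed by replacing each $C$ with its closed $\varepsilon$-neighborhood, for any $\varepsilon>0$.

The general program can be doubly exponential in size. No method avoids this cost in the worst case.

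**Theorem 4 (Complexity).** Deciding whether linear statements entail a linear statement is 2-EXPTIME-complete. Hardness holds with one environment, no confounding and $\mathbf F=\emptyset$.

### 4.2 Online Learning with the Dominance Program

Each profile determines, for $\mathbf x\in\mathcal A$, a distribution on $\Omega_{\mathbf F}\times\{0,1\}$:
$$q_{\mathbf x}(\mathbf f,1)=\mathbb E_{P^*_{\mathbf x}}[\mathbb I\{\mathbf F=\mathbf f\}Y],\qquad q_{\mathbf x}(\mathbf f,0)=\mathbb E_{P^*_{\mathbf x}}[\mathbb I\{\mathbf F=\mathbf f\}(1-Y)].$$
Let $\mathcal Q$ be the image of $\mathcal P(\Gamma)$ under this linear map. In the *reduced bandit*, the unknown instance is $q\in\mathcal Q$. Pulling $\mathbf x$ returns $(\mathbf f,y)\sim q_{\mathbf x}$ and earns $y$.

**Theorem 5 (Exact reduction).**

1. Every reduced learner yields a causal learner whose regret in each model of $\Gamma$ equals the reduced regret at that model's $q$.
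2. Every causal learner yields a reduced learner whose regret at each $q\in\mathcal Q$ equals the causal regret in some model of $\Gamma$ with that $q$.

Hence the two problems have the same minimax regret for every $T$.

Algorithms and lower bounds for structured bandits therefore carry over without loss (Graves and Lai, 1997; Combes et al., 2017; Van Parys and Golrezaei, 2024). In the setting of Cor. 2, the reward set is a box once equivalent arms are merged, so per-arm intervals retain all the information. With statements about contrasts, they need not.

## 5 Worked Examples

**Task 1.** In the introductory example, the instances are
$$0.1\le m(Y[t,1])-m(Y[t,0])\le0.2,$$
one for each pattern of $W$-term $t$. (We suppress versions and tokens of $Y$.) Different instances involve different coordinates. The attainable rewards of the four arms $do(x_1,x_2)$ are therefore exactly
$$\{\theta\in[0,1]^4:\ 0.1\le\theta_{x_1,1}-\theta_{x_1,0}\le0.2\text{ for }x_1=0,1\}.$$

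**Task 2.** Take the diagram of Park and Lee's second task, with all variables open. Its edges are $A\to C$, $B\to C$, $A\to Y$, $C\to Y$, $B\leftrightarrow C$ and $B\leftrightarrow Y$. Let a source differ only at $B$.

A source trial on $\{A,C\}$ dominates the target space $do(B)$. A trial on $\{C\}$ does not, because of $A\to C$. Neither dominates $do(\emptyset)$, because of $B\leftrightarrow Y$. By Thm. 1, the trial on $\{C\}$ can have best reward $0$ while $do(B)$ has best reward $1$.

**Task 3.** Some inferences pass through terms that are not arms of any environment. Let $M_1\to Y\leftarrow M_2$. Three sources differ from the target at $\{M_2\}$, $\{M_1,M_2\}$ and $\{M_1\}$. Each randomizes the variables at which it differs and publishes only mean rewards.

Consider two candidate models, labeled $0$ and $1$, whose published tables agree within $\varepsilon$. Let $m_{abc}$ be the mean reward when the target mechanisms of $M_1,M_2,Y$ come from candidates $a,b,c$. The three tables give the instances
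$$|m_{000}-m_{101}|\le\varepsilon,\qquad|m_{101}-m_{100}|\le\varepsilon,\qquad|m_{100}-m_{111}|\le\varepsilon.$$
The two target means thus differ by at most $3\varepsilon$, although the distribution of neither $M_j$ is transportable.

## 6 Conclusion

Dominance was introduced as a way to tighten transport bounds. We showed that, in its counterfactual form, it is the only rule needed to reason from convex statements about mean rewards. The rule yields sharp bounds, all relations between best rewards, and an exact description of the bandit problem that remains after transfer.

## A Related Works

**Dominance.** Comparing intervention sets by averaging is due to Lee and Bareinboim (2018); see also Bareinboim et al. (2026). Park and Lee (2025) use it to transport bounds; see also Park and Lee (2026). The new part of Thm. 1 is its converse for arbitrary families across environments.

**Partial identification.** Response types come from Balke and Pearl (1997). With no open variables, our program is a linear program of their kind. Bellot (2026) studies which diagrams admit linear programs for sharp bounds from distributional data. Ibeling and Icard (2020) axiomatize causal probability languages that do not quantify over values. We know of no earlier completeness theorem for quantified inequalities on a selection diagram.

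**Marginal experiments.** Lee and Bareinboim (2020) and Tikka et al. (2021) give sound identification methods for partly recorded experiments. Kivva et al. (2026) show that do-calculus is incomplete in that setting. The identity behind Task 3 is familiar from synthetic interventions (Agarwal et al., 2020).

**Techniques.** Copying mechanisms and noise is the idea of inflation (Wolfe et al., 2019). Here a finite amount of copying is exact. Our witness is a probabilistic version of Herbrand's term model, related to free Markov categories (Fritz and Liang, 2023). The freedom afforded by continuous treatments also appears in Gunsilius (2021). The hardness proof adapts the repeated pairing of Calì et al. (2012) and the machine simulation in Dantsin et al. (2001).

## B Completeness of the Dominance Program

**Proof of Lemma 1.** Evaluate $\mathbf t$, and let $\xi'=(\xi_{U,k_U})_U$ be the draws for the fresh tokens. These are independent uniforms, independent of $\mathrm{val}(\mathbf t)$.

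Run environment $i$ on the noise $\xi'$ under $do(\mathbf z[\mathrm{val}(\mathbf t)])$. Given $\mathrm{val}(\mathbf t)$, the conditional mean of $h_0(\mathbf F)+h_1(\mathbf F)Y$ is $\mu^i(\mathbf z[\mathrm{val}(\mathbf t)];h)$.

On the event $R(\xi'_{U_0})=r$, we have $\mathbf F=\mathbf f_r$. On the same event, induction in topological order gives $V=\mathrm{val}(t_V)$ for every other $V$. So this event contributes $h_0(\mathbf f_r)p_r+h_1(\mathbf f_r)m(r,\tau_r)$ to the overall mean. Sum over $r$. ∎

**Proof of Theorem 2.** Suppose a model satisfies a statement. For any $\mathbf t$, the vector of means at $\mathrm{val}(\mathbf t)$ is a bounded random vector in the closed convex set $C$. Its expectation lies in $C$, and by Lem. 1 this is the instance at $\mathbf t$. The remaining constraints follow from $0\le Y\le1$.

Conversely, let $(p,m)\in\mathcal P(\Gamma)$. Define the *term model* as follows.

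- Split $U_0$ measurably into a type $R\sim p$ and an independent uniform token. Every other exogenous variable is its own token.
- Recorded variables follow the functions specified by $R$.
- The domain of an open $V$ is the set of $V$-terms. This is a finite disjoint union of cubes and points, hence standard Borel. Names denote themselves.
- Version $\lambda$ of an open $V$ outputs $V^\lambda[\text{parent values};\text{tokens}]$.
- Version $\lambda$ of $Y$ forms the term $Y^\lambda[\text{parent values};\text{tokens}]$ and computes its pattern $\tau$. It outputs a Bernoulli variable with mean $m(R,\tau)/p_R$, where $0/0=0$.

The Bernoulli draw uses the private exogenous variable of $Y$. The corresponding token occurs only once in the term, so it does not affect $\tau$.

*The profile is $(p,m)$.* Evaluating a term replaces its tokens by independent uniforms. These are almost surely distinct, so the term formed at $Y$ has the original pattern $\tau$. The corresponding profile coordinate is $p_r\cdot m(r,\tau)/p_r=m(r,\tau)$.

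*The model satisfies $\Gamma$.* Fix arbitrary values $\mathbf s$ for the symbols of a statement. These values are terms and contain finitely many tokens. The tokens drawn under $do(\mathbf z[\mathbf s])$ are therefore almost surely fresh. On the event $R=r$, the term formed at $Y$ is then exactly the one defined by substitution. Thus
$$\mu^i(\mathbf z[\mathbf s];h)=L(i,\mathbf z,h,\mathbf s)\qquad\text{for every }\mathbf s.\tag{1}$$
So the statement at $\mathbf s$ is its instance at $\mathbf s$, which holds by assumption. ∎

## C Finite Positive Models

**Proof of Theorem 3.** Let $(p,m)$ be regular and let $N$ be large. Modify the term model in three ways.

1. Tokens are uniform on $\{1/N,\dots,1\}$, and each open domain consists of the terms with such tokens.
2. With probability $1/N$, an open variable replaces its output by a uniform element of its domain. It uses private randomness independent of its token.
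3. The reward is Bernoulli with mean $g(R,\tau)$, where $g$ is chosen below.

Take $N$ large enough that these tokens realize all patterns of $Y$-terms and of the symbol tuples in $\Gamma$.

For a tuple $\mathbf t$ of terms of open variables, $\mathrm{val}(\mathbf t)$ is again a tuple of terms. Let $K_N(\sigma,\sigma')$ be the probability that it has pattern $\sigma'$ when $\mathbf t$ has pattern $\sigma$. Define $K_N^Y$ likewise for $Y$-terms, using the term formed at $Y$.

These are finitely many square stochastic matrices. Their sizes do not depend on $N$, and their entries do not depend on $g$. A pattern changes only if a replacement occurs or two tokens collide, which has probability $O(1/N)$. So the matrices tend to the identity and are invertible for large $N$.

*The profile.* Set
$$g(r,\cdot)=(K_N^Y)^{-1}\,m(r,\cdot)/p_r.$$
By regularity, $0<g<1$ for large $N$. When a $Y$-term is evaluated, the type $R(\xi_0)$ is independent of the term formed at $Y$, because recorded variables occur in terms only as names. Hence the profile has coordinates $p_r(K_N^Yg(r,\cdot))(\tau)=m(r,\tau)$.

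*The statements.* Fix a statement, and let $\Phi(\mathbf s)$ be its vector of means at $\mathbf s$. Tokens and replacements are uniform, and the reward depends only on types and patterns. So $\Phi$ is unchanged when the tokens of any $U$ are permuted, and it depends only on the pattern of $\mathbf s$.

Let $\Lambda(\sigma)$ be the instance vector at pattern $\sigma$. Lem. 1 gives $K_N\Phi=\Lambda$, so $\Phi=K_N^{-1}\Lambda$. The rows of $K_N^{-1}$ sum to one, which puts each $\Phi(\sigma)$ in the affine hull of $C$. Also, $\Phi(\sigma)$ tends to $\Lambda(\sigma)$, which lies in the relative interior of $C$. Thus $\Phi(\sigma)\in C$ for all $\sigma$ once $N$ is large.

*Positivity.* Every type has positive probability, including the types made of constant functions. The replacements can produce any values of the open variables, and $0<g<1$.

For density, every point on the segment from a regular point to a feasible point is regular, except possibly the latter endpoint.

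Finally, take a feasible point of a consistent $\Gamma$. Mix it, with a small positive weight, with the point where $p$ is uniform and $m(r,\tau)=p_r/2$. The strict bounds on $m$ then hold, and each instance moves by less than $\varepsilon$. The result is regular for the relaxed statements. ∎

## D Dominance Relationships

Here $\mathbf F=\emptyset$. Add to every open variable a spare name that no action space uses. Let $\tau_a$ be the pattern obtained from $a$ by substituting spare names for its symbols. Say that $b$ *covers* a pattern if some substitution into $b$ produces it.

**Lemma 2.** The space $b$ covers $\tau_a$ if and only if $a\preceq b$.

*Proof.* Let $t$ be the term that defines $\tau_a$. All occurrences of $V$ in $t$ carry the same subterm $t_V$, and each $U$ has a single token $k_U$. Let $\mathbf U_b$ be the exogenous variables read by $\mathbf Y_b^+$. Note that every parent of $\mathbf Y_b^+$ outside that set is intervened on by $b$.

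Suppose $a\preceq b$. For each such parent $P$ that has a symbol, substitute $t_P$. Give the other symbols spare names. By conditions 1 and 2, every variable occurring in $t_P$ other than as a name lies in $\mathbf Y_a^+\setminus\mathbf Y_b^+$ and reads nothing in $\mathbf U_b$. Up to renaming, the tokens $k_U$ with $U\in\mathbf U_b$ can therefore serve as the fresh ones. By conditions 1 and 3, the substitution produces $t$.

Conversely, suppose that a substitution into $b$ produces $t$, after renaming tokens. For $V\in\mathbf Y_b^+$, take a directed path to $Y$ inside $\mathbf Y_b^+$. At that position, the substitution places a compound term with the version used by $b$ and with fresh tokens. Comparing with $t$ gives condition 1, and shows that $k_U$ is the fresh $U$-token for each $U\in\mathbf U_b$. Comparing the named parents gives condition 3, since $b$ uses no spare name.

Now let $V\in\mathbf Y_a^+\setminus\mathbf Y_b^+$. Take a directed path from $V$ to $Y$ inside $\mathbf Y_a^+$, and let $P$ be its last vertex outside $\mathbf Y_b^+$. Then $t_P$ is a substituted term, and it contains $t_V$. By freshness, $t_V$ contains no $U$-token with $U\in\mathbf U_b$. So $V$ shares no exogenous variable with $\mathbf Y_b^+$. It also has no parent there, since such a parent would contribute its private token. This is condition 2. ∎

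**Proof of Theorem 1.** Let $a\preceq b$. In any model, interpret the spare names as arbitrary values for the symbols of $a$. By Lems. 1 and 2, the reward of the resulting arm is an average of rewards in $b$. Hence $v(a)\le v(b)$.

By (1), the rewards of $b$ in a term model are exactly the values $m(\tau)$ on the patterns that $b$ covers. If $a\not\preceq b$, let $m$ be the indicator of $\tau_a$. Then $v(a)=1$ and $v(b)=0$.

Given a monotone $w$, put
$$m(\tau)=\min\{w(b):b\in\mathcal S\text{ covers }\tau\},$$
with $\min\emptyset=1$. In the term model, $v(a)\le w(a)$. By Lem. 2 and monotonicity, $m(\tau_a)=w(a)$. So $v=w$.

For the last claim, take the statements that all rewards of $a$ are at most $w(a)$, and that the reward at the spare names equals $w(a)$. Relax them by $\varepsilon$ and apply Thm. 3. ∎

**Proof of Corollary 2.** Each instance constrains a single coordinate. So $\mathcal P(\Gamma)$ is a product of intervals, all nonempty by consistency. The interval for $\tau$ is the intersection of $[0,1]$ with the intervals of the spaces covering $\tau$. A named arm has reward $m(\tau_{\mathbf x})$. By Lem. 2, the spaces covering $\tau_{\mathbf x}$ are those dominating $\mathbf x$, and inequivalent arms have different patterns. Apply Thm. 2. ∎

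## E Complexity

**Proof of Theorem 4.** Let $s$ be the input length, with recorded domains listed explicitly. A tuple of terms for one statement has $2^{O(s)}$ positions and token occurrences. Its pattern is specified by a name or version at each position and a partition of the token occurrences. So there are $2^{2^{O(s)}}$ patterns and instances, and the same bound holds for types. Cor. 1 and polynomial-time linear programming give the upper bound.

For hardness, fix a language in 2-EXPTIME, a deterministic machine deciding it, and an input. Choose $n$, polynomial in the input length, so that $2^{2^n}$ exceeds the time and space used.

*A Horn program.* Let $D_0=\{0,1\}$ and $D_{k+1}=D_k\times D_k$. Let $\mathsf{Pair}_k(x,y,w)$ mean $w=(x,y)$. Start with the facts $\mathsf{Min}_0(0)$, $\mathsf{Max}_0(1)$ and $\mathsf{Succ}_0(0,1)$. Order each next level lexicographically by the rules
$$\begin{aligned}
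\mathsf{Min}_{k+1}(w)&\leftarrow\mathsf{Pair}_k(x,x,w),\ \mathsf{Min}_k(x),\\
\mathsf{Max}_{k+1}(w)&\leftarrow\mathsf{Pair}_k(x,x,w),\ \mathsf{Max}_k(x),\\
\mathsf{Succ}_{k+1}(w,w')&\leftarrow\mathsf{Pair}_k(x,y,w),\ \mathsf{Pair}_k(x,y',w'),\ \mathsf{Succ}_k(y,y'),\\
\mathsf{Succ}_{k+1}(w,w')&\leftarrow\mathsf{Pair}_k(x,y,w),\ \mathsf{Pair}_k(x',y',w'),\ \mathsf{Succ}_k(x,x'),\ \mathsf{Max}_k(y),\ \mathsf{Min}_k(y').
\end{aligned}$$
Use $D_n$ to index times and tape cells. Add the usual tableau rules, with one binary predicate for each possible cell content, including the head state. They write the initial tape, derive each cell from its neighborhood one step earlier, and derive $\mathsf{Accept}$ from an accepting state. The program has polynomial size and derives $\mathsf{Accept}$ exactly when the machine accepts.

*The diagram.* Take open variables $S$ and $A_k,B_k$ for $0\le k\le n$. Both $A_{k+1}$ and $B_{k+1}$ have parents $A_k,B_k$. All these variables are parents of $Y$.

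The variable $S$ has a name for each predicate, including new predicates $\mathsf{Dom}_k$. Every other variable has a default name, and $A_0,B_0$ also have names $0,1$. Represent a level-$k$ logical variable $x$ by two symbols $x^A,x^B$ for $A_k,B_k$. Represent each constant $0,1$ by that name in both places.

*Atoms as arms.* An atom becomes the arm that sets $S$ to its predicate, makes the following assignments, and sets all remaining variables other than $Y$ to their defaults.

- $\mathsf{Dom}_k(x)$ sets $A_k=x^A$ and $B_k=x^B$.
- $\mathsf{Pair}_k(x,y,w)$ sets $A_k=x^A$, $B_k=y^B$, $A_{k+1}=w^A$ and $B_{k+1}=w^B$.
- Any other level-$k$ atom sets $A_k=x^A$ for a first argument $x$ and $B_k=y^B$ for a second argument $y$, where these exist.

*The statements.* Add a $\mathsf{Dom}$ atom to the body of each rule for each of its logical variables. Then add the facts $\mathsf{Dom}_0(0)$, $\mathsf{Dom}_0(1)$ and the rules $\mathsf{Dom}_{k+1}(w)\leftarrow\mathsf{Pair}_k(x,y,w)$. Translate each rule or fact $H\leftarrow G_1,\dots,G_q$ into
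$$1-\mu(H)\le\sum_{j=1}^q\big(1-\mu(G_j)\big).\tag{2}$$
For each $k<n$, add one more statement. It says that the $\mathsf{Pair}_k$ arm with $A_{k+1},B_{k+1}$ left unintervened has reward $1$, whatever values are assigned to $A_k,B_k$.

*If the machine accepts.* Take any model of these statements. We choose a pair of values to represent each element of $D_k$, by induction on $k$. Suppose $x$ and $y$ are represented. The last statement says that $\mu(\mathsf{Pair}_k(x,y,w))$ averages to $1$ over the natural values $w$. So some $w$ has reward $1$, and we let it represent $(x,y)$.

By (2) and induction on derivations, every derivable atom has reward $1$ at these representatives. Thus $\mu(\mathsf{Accept})=1$.

*If the machine rejects.* Give $A_k,B_k$ the domain $D_k$, and interpret the default names arbitrarily. Let both $A_{k+1}$ and $B_{k+1}$ output $(A_k,B_k)$. Let $Y$ be the truth value of the atom selected by $S$, as follows:

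- $\mathsf{Dom}_k$ means $A_k=B_k$;
- $\mathsf{Pair}_k$ means $A_{k+1}=B_{k+1}=(A_k,B_k)$;
- every other atom is true exactly when the Horn program derives it.

The added rules and statements hold directly. In an original rule, if some logical variable has $x^A\ne x^B$, its $\mathsf{Dom}$ atom is false and (2) holds. Otherwise (2) is a ground rule of the program. So this model satisfies all the statements and has $\mu(\mathsf{Accept})=0$.

Hence $\mu(\mathsf{Accept})\ge1$ is entailed exactly when the machine accepts. ∎

## F Reduction of the Online Problem

**Proof of Theorem 5.** For part 1, after each pull give the reduced learner the value of $\mathbf F$ and a Bernoulli draw with mean $Y$. This feedback has distribution $q_{\mathbf x}$, and $q\in\mathcal Q$ by Thm. 2. The mean rewards are unchanged, so the regrets agree.

For part 2, given $q\in\mathcal Q$, take the term model of a profile that maps to $q$. All term models have the same domains and the same mechanisms for open variables. Under a named arm, the open variables are known functions of $\mathbf F$ and of the tokens they read. Given the type, the pattern formed at $Y$ is constant. So those tokens are independent of $(\mathbf F,Y)$.

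A reduced learner can therefore draw the tokens itself, reconstruct an observation of $\mathbf V$, and pass it to the causal learner. This procedure does not depend on $q$. It reproduces the distribution of the whole interaction, and hence the regret. ∎

## G Discussions

**Point transportability.** Let $\mathbf F=\emptyset$. As in Task 3, take two copies of all environments, with no versions shared between the copies. State that their published reward tables agree. A target reward is transportable from these tables exactly when the two target values are entailed to be equal.

The constant profile $m=1/2$ is regular, so Thm. 3 gives the same answer for finite positive models. Transportability from experiments that report only mean rewards is therefore decidable on every selection diagram.

**Finite instruments and covariates.** A finite variable that is set in every template and arm can be placed in $\mathbf F$ after deleting its incoming edges, because its mechanism is never used. This covers randomized instruments. It also covers unconfounded root covariates with known distributions, since each mean is a known mixture of means in which they are set.

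## H Limitations

**Known finite domains.** Sharpness is relative to $\Gamma$ and the models of Sec. 2. If an open variable is known to be binary, the bounds remain valid but may be loose.

No convex program can be exact in general in that case. For an unconfounded binary $X\to Y$, the vector $(\mu(\emptyset),\mu(0),\mu(1))$ can equal $(1,1,0)$ or $(1,0,1)$, but not their midpoint. In particular, we do not settle the tightness of Park and Lee's c-factor bounds for arbitrary fully recorded finite diagrams.

**Size.** The finite models of Thm. 3 can have very large domains. Thm. 4 rules out an efficient general algorithm. Cor. 2 gives one tractable class of statements, and we leave the search for larger ones open.
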